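# On the Generic Feasibility of Convex Controller Design with Separable Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity invariance turns the design of a sparse static controller into a semidefinite program by fixing two patterns, one for the gain and one for the Lyapunov matrix. We ask which fixed patterns make this program feasible for almost every plant, when each input reads a union of Lyapunov blocks. For unstructured $(A,B)$ we give a necessary and sufficient rank test that runs in randomized polynomial time. The test yields an exact trade-off: with $n$ states and enough inputs, the least number of feedback links is $n$ plus the number of zeros imposed above the diagonal of the Lyapunov matrix. We then treat networks with generic couplings on any directed graph, where the Lyapunov blocks are the nodes and each input acts only on its own node and reads at least that node. There we obtain a necessary and sufficient counting condition, which minimum cuts decide.

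## 1 Introduction

Power grids, vehicle formations and other large systems are run by controllers that each see only part of the state. Finding a stabilizing gain with a prescribed sparsity pattern is a non-convex problem, so designers often solve a convex restriction of it.

The classical restriction asks for a block-diagonal Lyapunov matrix [3]. Furieri, Zheng, Papachristodoulou and Kamgarpour [1], [2] generalized it through *sparsity invariance*. They found all patterns $T$ and $R$ for two factors $Y$ and $X$ that force the gain $YX^{-1}$ to be sparse, and they showed that the resulting program is feasible exactly when a suitable separable Lyapunov function exists. Extensions to subspace constraints appear in [4], [5].

Less is known about when such a function exists. Zheng, Kamgarpour, Sootla and Papachristodoulou [6] proved feasibility for fully actuated networks, for acyclic networks of stabilizable nodes, and under weak coupling. Further sufficient conditions come from diagonal dominance [7]. The exact conditions obtained by duality [8] are semidefinite programs in the numerical data.

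For controllability [9], fixed modes [10] and pole placement [11], it has been fruitful to ask instead what holds for almost all parameter values. We ask this of the restrictions in [1]. Whether $(T,R)$ gives a valid restriction is a property of the patterns alone. *Which patterns give a restriction that is almost always feasible?* We have not found this question in the literature.

We make three contributions. First, Section 3 answers the question for unstructured plants by a rank test on $B$, after the harmless normalization that each input reads whole Lyapunov blocks. Second, Section 4 finds, for such plants and every Lyapunov pattern, the least possible numbers of links and of inputs. Third, Section 5 answers the question by integer inequalities for locally actuated networks with one Lyapunov block per node. The generic forms of the fully actuated and acyclic cases of [6] are special cases, and we obtain sharp thresholds for regular graphs and meshes.

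The unstructured case borrows ideas from rigidity theory. Our linear equations are symmetric products of generic vectors, as in [12]. Their common kernel is modelled on the shared stress kernel of [13], and Lemma 2 is an analogue of the main theorem of [14], with a different proof. Such a passage from linear to semidefinite solvability is not automatic: it fails for Gaussian graphical models [15]. We also use conditioned invariant subspaces [16] and, for networks, a stratification by rank in the manner of [17].

## 2 Preliminaries

### 2.1 Notation and sparsity structures

For a binary matrix $T$, $\mathrm{Sparse}(T)$ is the space of real matrices that vanish wherever $T$ does, and $|T|$ is the number of ones in $T$. Products of binary matrices are Boolean and inequalities between them are entrywise. If $T_{il}=1$, we say that input $i$ *reads* state $l$ and call $(i,l)$ a *link*.

A property is *generic* if it holds outside a set of measure zero. All our exceptional sets are semialgebraic, and we use the following standard facts [18].

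- A semialgebraic set has measure zero if and only if it has empty interior.
- Under a semialgebraic map, the dimension of the domain is at most that of the image plus that of the largest fibre.
- If a semialgebraic set of dimension at most $f+q$ is projected to $\mathbb R^f$, the generic fibre has dimension at most $q$.

Also, a subspace defined by linear equations with coefficients rational in some parameters has, outside a hypersurface, constant dimension and a basis that is rational in those parameters.

### 2.2 Problem statement

Consider $\dot x=Ax+Bu+Hw$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $u=Kx$, where $K\in\mathrm{Sparse}(S)$. Let $R=R^\top\ge I$. The program $\mathcal P_{T,R}$ of [1] minimizes a bound on the closed-loop $\mathcal H_2$ norm and returns $K=YX^{-1}$. After scaling $X$ and $Y$, it is feasible if and only if there are $X,Y$ with

$$AX+XA^\top+BY+Y^\top B^\top\prec0,\qquad 0\prec X\in\mathrm{Sparse}(R),\qquad Y\in\mathrm{Sparse}(T).\tag{1}$$

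By [1, Theorem 1], the patterns guarantee $K\in\mathrm{Sparse}(S)$ exactly when $TR^{n-1}\le S$. Replacing $(T,R)$ by $(TR^{n-1},R^{n-1})$ preserves this condition and can only enlarge the feasible set. We therefore study **closed pairs**, in which $R$ is the pattern of a partition of the states into blocks $1,\dots,r$ and each input reads a union of blocks. Block $j$ has size $n_j$, coordinate subspace $L_j$ and orthogonal projector $\Pi_j$. The blocks of a matrix $\Sigma$ are written $\Sigma_{lj}$.

**Definition 1.** A closed pair $(T,R)$ is *generically feasible* for a linear space of plants $(A,B)$ if (1) is solvable for almost every plant in that space.

If a pair is not generically feasible, then (1) fails on a nonempty open set of plants. In Sections 3 and 4, all entries of $A$ and $B$ are free.

### 2.3 Certificates of infeasibility

Define

$$\mathcal N(B)=\{\Sigma=\Sigma^\top:\ (B^\top\Sigma)_{il}=0\text{ whenever }T_{il}=1\}.$$

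Among symmetric matrices, this is the orthogonal complement of $\{BY+Y^\top B^\top:Y\in\mathrm{Sparse}(T)\}$. A *certificate* is a matrix $\Sigma\succeq0$ in $\mathcal N(B)$ such that

$$\Pi_j(A^\top\Sigma+\Sigma A)\Pi_j\succeq0\tag{2}$$

for every $j$. The following alternative is standard; compare [8].

**Lemma 1.** *System (1) is solvable if and only if the only certificate is zero.*

*Proof.* The matrices $AX+XA^\top+BY+Y^\top B^\top$ with admissible $X,Y$ form a convex cone. By separation, this cone contains no negative definite matrix if and only if some nonzero $\Sigma\succeq0$ has nonnegative inner product with all its elements. Since $Y$ ranges over a subspace and $X$ over all positive definite block-diagonal matrices, this says that $\Sigma\in\mathcal N(B)$ and (2) holds. ∎

For a set $J$ of blocks, the *subproblem on $J$* is obtained by deleting all other states from $A,B,T,R$. We mark its objects with a subscript $J$. A symmetric matrix supported on $J$ is a certificate if and only if its restriction is a certificate for the subproblem.

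## 3 Generically Feasible Restrictions Based on Removable Blocks

### 3.1 A necessary and sufficient condition

Let

$$\mathcal K(B)=\{v:\ \Sigma v=0\text{ for all }\Sigma\in\mathcal N(B)\}.$$

Equivalently, $v\in\mathcal K(B)$ if and only if for every $x$ there is $Y\in\mathrm{Sparse}(T)$ with

$$BY+Y^\top B^\top=xv^\top+vx^\top.\tag{3}$$

In other words, feedback can assign every term of the Lyapunov inequality that involves the direction $v$.

**Definition 2.** A block $j\in J$ is *removable from $J$* if $\mathcal K_J(B)\cap L_j\neq\{0\}$ for generic $B$.

**Theorem 1.** *For a closed pair $(T,R)$ and unstructured plants, the following are equivalent.*

1. *The pair $(T,R)$ is generically feasible.*
2. *Every nonempty set $J$ of blocks contains a block that is removable from $J$.*
3. *The blocks can be numbered so that each block $j$ is removable from $\{j,\dots,r\}$.*

The test involves neither $A$ nor any matrix inequality, and one assignable direction suffices to remove a whole block. By statements 2) and 3), blocks may be removed greedily.

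Each step is a rank computation. Let $\mathcal L$ map $(Y_1,\dots,Y_n)\in\mathrm{Sparse}(T)^n$ to $(BY_l+Y_l^\top B^\top)_l$, and let $\mathcal E$ be the injective map taking $v\in L_j$ to $(e_lv^\top+ve_l^\top)_l$. By (3),

$$\dim(\mathcal K(B)\cap L_j)=n_j+\operatorname{rank}\mathcal L-\operatorname{rank}[\,\mathcal L\ \ \mathcal E\,].$$

Both matrices are affine in $B$, so a random integer matrix $B$ gives their generic ranks with high probability [19]. Generic feasibility is thus decidable in randomized polynomial time.

### 3.2 From one direction to a whole block

We need three lemmas. The first two are proved in Appendix A. Lemma 2 shows that semidefiniteness is no further restriction on an open set of plants.

**Lemma 2.** *There is a nonempty open set $\mathcal U$ of matrices $B$, and a continuous choice of $Q(B)\in\mathcal N(B)$ on it, such that $Q(B)\succeq0$ and $\ker Q(B)=\mathcal K(B)$.*

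Next, put

$$\mathcal M_j(B)=\{x:\ \Pi_j\Sigma x=0\text{ for all }\Sigma\in\mathcal N(B)\}.$$

This space contains $\mathcal K(B)$. Because the pair is closed, it also contains each column of $B$ whose input reads some state of block $j$.

**Lemma 3.** *If block $j$ is removable from $\{1,\dots,r\}$, then $\mathcal M_j(B)+L_j=\mathbb R^n$ for generic $B$. Consequently $\dim\mathcal M_j(B)+n_j>n$.*

The last lemma is where $A$ enters.

**Lemma 4.** *Let $\mathcal M$ and $L_j$ lie in a subspace $V\subseteq\mathbb R^n$, with $\dim\mathcal M+n_j>\dim V$. Suppose that $A$ restricts to a generic linear map $L_j\to V$. Then every $\Sigma\succeq0$ that satisfies $\Pi_j\Sigma\mathcal M=0$ and (2) for this $j$ has $\Sigma\Pi_j=0$.*

*Proof.* Let $\mathcal M'=\{x\in V:\Pi_j\Sigma x=0\}\supseteq\mathcal M$. If $v\in\mathcal M'\cap L_j$, then $v^\top\Sigma v=0$, so $\Sigma v=0$. The semidefinite form (2) then vanishes at $v$, so its matrix annihilates $v$. This gives $\Pi_j\Sigma Av=0$. Hence

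$$A(\mathcal M'\cap L_j)\subseteq\mathcal M'.\tag{4}$$

Write $N=\dim V$ and $\mu=\dim\mathcal M$, and let $\mu\le d<N$. The $d$-dimensional subspaces between $\mathcal M$ and $V$ form a family of dimension $(d-\mu)(N-d)$. For each of them, (4) imposes at least $(d+n_j-N)(N-d)$ independent linear conditions on $A|_{L_j}$, and this number is strictly larger. So for generic $A$, only $\mathcal M'=V$ satisfies (4). Then $\Sigma_{jj}=0$, and hence $\Sigma\Pi_j=0$. ∎

*Proof of Theorem 1.* 1) ⇒ 2). Suppose that no block is removable from a nonempty set $J$. Apply Lemma 2 to the subproblem on $J$ and take a generic point of $\mathcal U$. There $\ker Q$ meets each $L_j$ trivially, so $Q_{jj}\succ0$ for all $j\in J$. For $A=I$, the diagonal blocks in (2) equal $2Q_{jj}$. They remain positive definite under small changes of $(A,B)$. Extending $Q$ by zeros gives a nonzero certificate on an open set of plants.

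2) ⇒ 3). Remove the blocks one at a time.

3) ⇒ 1). Apply Lemmas 3 and 4 to block $j$ in the subproblem on $\{j,\dots,r\}$, with $V$ the whole state space of that subproblem. For almost every $(A,B)$, each certificate supported on $\{j,\dots,r\}$ is then supported on $\{j+1,\dots,r\}$. After $r$ steps, every certificate is zero. ∎

## 4 Optimized Controller Sparsities

In [1], links are given up in exchange for larger Lyapunov blocks. Theorem 1 lets us find the exact rate of this exchange.

**Theorem 2.** *Consider unstructured plants, and let $R$ have blocks of sizes $n_1,\dots,n_r$.*

1. *If a closed pair $(T,R)$ is generically feasible, then $T$ has at least $n+1-\max_jn_j$ nonzero rows, and*
$$|T|\ \ge\ n+\sum_{j<l}n_jn_l.\tag{5}$$
2. *A closed pair is generically feasible if, in some numbering of the blocks, each block $j$ is read by more than $n_{j+1}+\dots+n_r$ inputs.*
3. *If $m\ge n+1-\max_jn_j$, some generically feasible closed pair $(T,R)$ attains both bounds in 1).*

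The sum in (5) counts the zeros of $R$ above the diagonal. So each such zero costs exactly one link.

*Proof.* 1) Number the blocks as in Theorem 1, take $B$ generic, and write $\mathcal N_j=\mathcal N_{\{j,\dots,r\}}(B)$, with $\mathcal N_{r+1}=\{0\}$. Consider the map $\Sigma\mapsto\Sigma_{jj}$ on $\mathcal N_j$. All its values annihilate one nonzero vector, so its image has dimension at most $\binom{n_j}2$.

If $\Sigma_{jj}=0$, then $\Pi_j\Sigma$ vanishes on $L_j$ and on the space $\mathcal M_j$ of the subproblem. By Lemma 3 it is zero, so $\Sigma$ comes from $\mathcal N_{j+1}$. Summing over $j$ gives

$$\binom{n+1}2-|T|\ \le\ \dim\mathcal N(B)\ \le\ \sum_j\binom{n_j}2,\tag{6}$$

which rearranges to (5).

Let $B'$ consist of the $m'$ columns of $B$ that correspond to nonzero rows of $T$. The orthogonal projector onto $\ker B'^\top$ lies in $\mathcal N(B)$, so $\mathcal K(B)\subseteq\operatorname{range}B'$. Generically, this range meets $L_1$ nontrivially only if $m'>n-n_1$.

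2) In the subproblem on $\{j,\dots,r\}$, let $W$ be the span of the columns of $B$ whose inputs read block $j$. Generically, $W+L_j$ is the whole space and $W\cap L_j$ contains some $v\ne0$. Each $\Sigma\in\mathcal N_j$ vanishes as a bilinear form on $W\times L_j$. Hence $\Sigma v$ is orthogonal to both $L_j$ and $W$, so it is zero and $j$ is removable.

3) Put a largest block first, and let block $j$ be read by exactly the first $1+n_{j+1}+\dots+n_r$ inputs. ∎

For $R=I$, the right side of (6) is zero. Together with Lemma 1, and since full rank at one $B$ implies full rank at generic $B$, this proves the following.

**Corollary 1.** *For unstructured plants, $(T,I)$ is generically feasible if and only if, for some $B$, the map $Y\mapsto BY+Y^\top B^\top$ takes $\mathrm{Sparse}(T)$ onto all symmetric matrices.*

**Example 1.** In [1, Example 1], the three states are read by 2, 3 and 2 inputs, and the diagonal restriction $\mathcal P_{S,I}$ is reported infeasible. By statement 2) of Theorem 2, it is generically feasible. That plant, whose $B$ is singular, therefore belongs to an exceptional set of measure zero.

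**Example 2.** Let $m=n$, and let input $i$ read states $i+1,\dots,i+h$ modulo $n$, where $1\le h\le n$.

If $h>n/2$, the matrix $B$ with columns $e_{i+1}$ has $\mathcal N(B)=\{0\}$ for $T=S$. So $(S,I)$ is generically feasible.

If $h<n/2$, the equations defining $\mathcal N(I)$ for $T=S$ are independent and are solved by $\Sigma=I$. A solution near $I$ therefore persists for $B$ near $I$. For $A$ near $I$ it is a certificate for every closed pair with $T\le S$, so all sparsity-invariant restrictions fail on one open set.

Nevertheless, a stabilizing $K\in\mathrm{Sparse}(S)$ exists generically even for $h=1$. Indeed, a matrix with nonzero leading principal minors can be made Hurwitz by a diagonal factor [20], and a high gain then dominates $A$.

## 5 Networks

We now give the plant a network structure. Let the nodes of a directed graph without loops obey

$$\dot x_l=A_{ll}x_l+\sum_{j\to l}A_{lj}x_j+B_lu_l.\tag{7}$$

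Node $j$ has $p_j\ge0$ inputs and $p_j+k_j$ states, so that $k_j\ge0$ counts its unactuated directions. All entries of the matrices in (7) are free. The blocks of $R$ are the nodes, and each input reads at least its own node. We write $j\leftrightarrow l$ if both arcs are present.

For a set $J$ of nodes and an integer vector $\sigma=(\sigma_j)_{j\in J}$ with $0\le\sigma_j\le k_j$, define

$$g_J(\sigma)=\sum_{j\in J}\sigma_j\Big(\frac{\sigma_j+1}2+\sum_{l\in J:\,j\to l}k_l-p_j\Big)-\sum_{\{j,l\}\subseteq J:\,j\leftrightarrow l}\sigma_j\sigma_l.$$

**Theorem 3.** *For the networks (7) and any such closed pair $(T,R)$, the following are equivalent.*

1. *The pair $(T,R)$ is generically feasible.*
2. *For every nonempty $J\subseteq\{j:k_j\ge1\}$, there is $\sigma\ne0$ with $g_J(\sigma)\le0$.*

*Statement 2) can be decided deterministically in time polynomial in $n$.*

The proof is in Appendix B. For fully actuated networks, statement 2) is vacuous. For acyclic networks with all $p_j\ge1$, it holds with $\sigma=e_j$, where $j$ is a sink of $J$. The theorem also settles graphs with cycles.

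**Corollary 2.** *In the setting of Theorem 3, let the graph be undirected, so that every arc is two-way.*

1. *If all $k_j=1$, generic feasibility holds if and only if every node set $J$ spans at most $\sum_{j\in J}(p_j-1)$ edges.*
2. *If the graph is $d$-regular with $d\ge1$, and $p_j=p$ and $k_j=k\ge1$ for all $j$, it holds if and only if $2p>(d+1)k$.*
3. *If the graph is an $\ell\times\ell$ mesh with $\ell\ge4$, and $p_j=p$ and $k_j=k\ge1$ for all $j$, it holds if and only if $p>2k$.*

*Proof.* 1) Let $\Phi(J)$ be the number of edges in $J$ minus $\sum_{j\in J}(p_j-1)$. If $\sigma$ is the indicator of $D\subseteq J$, then $g_J(\sigma)=\Phi(J)-\Phi(J\setminus D)$. So the condition of Theorem 3 gives $\Phi\le0$ by induction on $|J|$. For the converse, take $D=J$.

2) If $2p>(d+1)k$, take all $\sigma_j=k$. Then $g_J(\sigma)\le\frac12|J|k\big((d+1)k+1-2p\big)\le0$. Otherwise, let $J$ contain all nodes. From $\sigma_j\sigma_l\le(\sigma_j^2+\sigma_l^2)/2$ and $\sigma_j\le k$, we get for $\sigma\ne0$

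$$g_J(\sigma)\ge\sum_j\sigma_j\Big(\frac12+\frac{(d+1)k}2-p\Big)>0.$$

3) In any nonempty $J$, the leftmost node $j$ of the top row has at most two neighbours in $J$. If $p>2k$, then $g_J(e_j)\le0$.

Now let $p\le2k$ and let $J$ be a $4\times4$ submesh. Its edges form an outer 12-cycle, an inner 4-cycle and eight spokes. We bound the sum of $\sigma_j\sigma_l$ over these edges. Half of each cycle term is at most $(\sigma_j^2+\sigma_l^2)/4$, for a total of $\sum_j\sigma_j^2/2$. For the rest, we use $\sigma_j\sigma_l\le k\sigma_j$ to charge the remaining weight of each edge to its ends:

- an edge at a corner charges $1/2$ to its other end;
- every other cycle edge charges $1/4$ to each end;
- a spoke charges $1/4$ to its outer end and $3/4$ to its inner end.

Node $j$ receives $\deg_J(j)-2$ in total. Hence $g_J(\sigma)\ge\sum_j\sigma_j(\frac12+2k-p)>0$ for $\sigma\ne0$. ∎

The mesh in [1, Section 5] has $p=k=1$, so its node-wise restriction is infeasible for an open set of other parameter values. With one unactuated direction per node, three inputs per node are necessary and sufficient on that mesh.

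## 6 Conclusions

We have characterized the generically feasible closed pairs for unstructured plants, and for locally actuated networks with one Lyapunov block per node. In the first case, each zero above the diagonal of the Lyapunov matrix costs one feedback link. In the second, the answer depends only on the graph and the node dimensions.

These results concern feasibility, and they do not bound the gains or the optimal cost. Three questions remain open: whether Theorem 1 has a purely combinatorial form, how Theorem 3 extends to clusters of nodes, and whether letting $(T,R)$ depend on the plant can give feasibility almost everywhere when no fixed pair does.

## Appendix

### A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mathcal O$ be a dense open set on which $\mathcal N(B)$ has a rational basis. Let $\rho$ be the largest rank of a matrix in $\mathcal N(B)$ over all $B\in\mathcal O$, attained by $\Sigma_0$ at $B_0$. Extend $\Sigma_0$ to a rational function $\Sigma(B)\in\mathcal N(B)$. It has rank $\rho$ near $B_0$.

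Choose $\varepsilon>0$ smaller than the modulus of every nonzero eigenvalue of $\Sigma_0$, and such that $-\varepsilon$ is not an eigenvalue of the Jacobian of $B\mapsto\Sigma(B)B$ at $B_0$. Set

$$B'=(\varepsilon I+\Sigma(B))B,\qquad Q=(\varepsilon I+\Sigma(B))^{-1}\Sigma(B).$$

On a small neighbourhood of $B_0$, the map $B\mapsto B'$ is a diffeomorphism onto an open set. There $Q$ is symmetric of rank $\rho$, and its nonzero eigenvalues $\lambda/(\lambda+\varepsilon)$ are positive. Since $B'^\top Q=B^\top\Sigma(B)$, we have $Q\in\mathcal N(B')$. Let $\mathcal U$ be the intersection of the image with $\mathcal O$.

Take $B'\in\mathcal U$ and $\Sigma'\in\mathcal N(B')$. For small $|s|$, the matrix $Q+s\Sigma'$ has $\rho$ positive eigenvalues and rank at most $\rho$, so it is positive semidefinite. If $Qv=0$, using both signs of $s$ gives $v^\top\Sigma'v=0$. Then $(Q+s\Sigma')v=0$, so $\Sigma'v=0$. Thus $\ker Q=\mathcal K(B')$. ∎

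*Proof of Lemma 3.* Choose $B\in\mathcal U$ near which $\mathcal N$ and $\mathcal K\cap L_j$ have rational bases and $\mathcal M_j+L_j$ has its generic dimension. It suffices to prove the claim at this $B$.

Let $Q=Q(B)$. Since $Q\succeq0$, the matrices $\Pi_jQ$ and $\Pi_jQ\Pi_j$ have the same range, so $\ker(\Pi_jQ)+L_j=\mathbb R^n$. We show that $\ker(\Pi_jQ)\subseteq\mathcal M_j(B)$.

Let $\Pi_jQx=0$. Pick $0\ne v\in\mathcal K(B)\cap L_j$ and $Y\in\mathrm{Sparse}(T)$ satisfying (3). For any $E\in\mathbb R^{n\times m}$ there are smooth curves $Q_s\in\mathcal N(B+sE)$ and $v_s\in\mathcal K(B+sE)\cap L_j$ through $Q$ and $v$. They satisfy

$$\operatorname{tr}\big(Q_s(B+sE)Y\big)=0,\qquad Q_sv_s=0.$$

Differentiating at $s=0$ and using (3), we obtain

$$\operatorname{tr}(QEY)=-\operatorname{tr}(\dot QBY)=-x^\top\dot Qv=x^\top Q\dot v=0,$$

where the last step uses $\dot v\in L_j$. As $E$ is arbitrary, $YQ=0$. So the range of $Y^\top$ lies in $\ker Q=\mathcal K(B)$.

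Now multiply (3) by $v$:

$$\|v\|^2x=BYv+Y^\top B^\top v-(x^\top v)v.$$

The last two terms lie in $\mathcal K(B)$. Since $v\in L_j$, the first is a combination of columns of $B$ whose inputs read block $j$. Hence $x\in\mathcal M_j(B)$, and $\mathcal M_j(B)+L_j=\mathbb R^n$. The dimension inequality follows because $\mathcal M_j\cap L_j\supseteq\mathcal K\cap L_j\ne\{0\}$. ∎

### B Proof of Theorem 3

**Reduction.** Suppose that each $B_j$ has full column rank. A change of coordinates within the nodes gives $B_j=[\,I\ \ 0\,]^\top$. It preserves the solvability of (1) and acts as a linear bijection on the admissible matrices $A$. By Fubini's theorem, we may fix this $B$ and let only $A$ vary.

A certificate has $B_j^\top\Sigma_{jj}=0$. Being semidefinite, it vanishes on all actuated coordinates. Conversely, every symmetric matrix that vanishes on them lies in $\mathcal N(B)$.

From now on, $\Sigma$, $L_j$ and $\Pi_j$ refer to the unactuated coordinates, so that $\dim L_j=k_j$, and nodes with $k_j=0$ are discarded. Let $\hat A$ be the corresponding principal submatrix of $A$. Let $F_j$ be the submatrix of $A$ formed by all unactuated rows and the $p_j$ actuated columns of node $j$, with blocks $F_{lj}$. The actuated diagonal block of the matrix in (2) is zero, so (2) becomes

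$$F_j^\top\Sigma\Pi_j=0,\qquad\Pi_j(\hat A^\top\Sigma+\Sigma\hat A)\Pi_j\succeq0.\tag{8}$$

The columns of $F_j$ and the columns of $\hat A$ in block $j$ are free vectors in $V_j=L_j\oplus\bigoplus_{j\to l}L_l$.

**A dimension count.** Fix a nonempty $J$ and restrict everything to it. Let $\mathcal D$ be the space of symmetric matrices whose blocks between distinct non-adjacent nodes vanish, and put

$$\mathcal N'(F)=\{\Sigma\in\mathcal D:\ F_j^\top\Sigma\Pi_j=0\text{ for all }j\}.$$

Let $\Sigma^{(j)}$ stack the blocks $\Sigma_{lj}$ with $l=j$ or $j\to l$. Write $k=(k_j)_{j\in J}$. For $0\le\rho\le k$, let $\mathcal D_\rho\subseteq\mathcal D$ be the set on which $\operatorname{rank}\Sigma^{(j)}=\rho_j$ for all $j$.

Given subspaces $W_j\subseteq L_j$ of dimensions $\rho_j$, let $\mathcal D(W)$ consist of those $\Sigma\in\mathcal D$ for which the rows of each $\Sigma^{(j)}$ lie in $W_j$. This linear space has dimension

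$$\delta(\rho)=\sum_j\binom{\rho_j+1}2+\sum_{\{j,l\}:\,j\leftrightarrow l}\rho_j\rho_l+\sum_{j\to l,\ l\not\to j}\rho_jk_l.$$

Choosing $W$ takes $\sum_j\rho_j(k_j-\rho_j)$ parameters, and each $\Sigma\in\mathcal D_\rho$ imposes exactly $\sum_jp_j\rho_j$ independent linear conditions on $F$. Let $f$ be the number of free entries of $F$. The pairs $(F,\Sigma)$ with $\Sigma\in\mathcal N'(F)\cap\mathcal D_\rho$ then form a set of dimension at most $f+q(\rho)$, where

$$q(\rho)=\delta(\rho)+\sum_j\rho_j(k_j-\rho_j-p_j).$$

So for generic $F$,

$$\dim(\mathcal N'(F)\cap\mathcal D_\rho)\le q(\rho)\quad\text{for all }\rho.\tag{9}$$

Direct expansion gives

$$q(k)-q(k-\sigma)=g_J(\sigma).\tag{10}$$

**1) ⇒ 2).** Suppose that $g_J(\sigma)>0$ for all $\sigma\ne0$. Counting equations gives $\dim\mathcal N'(F)\ge q(k)>0$.

For generic $F$, the elements of $\mathcal N'(F)$ with a singular diagonal block form a set of dimension less than $q(k)$. Outside $\mathcal D_k$, this follows from (9) and (10). Inside $\mathcal D_k$, such matrices lie in a hypersurface of $\mathcal D$, which lowers the count leading to (9) by one.

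So for generic $F$, some $\Sigma\in\mathcal N'(F)$ has invertible diagonal blocks. For such $\Sigma$, the equations defining $\mathcal N'(F)$ read

$$F_{jj}=-\Sigma_{jj}^{-1}\sum_{l:\,j\to l}\Sigma_{jl}F_{lj}.$$

They define a rational map $(\Sigma,(F_{lj})_{l\ne j})\mapsto F$ whose image has full measure. By Sard's theorem its Jacobian is surjective somewhere. By rationality it is then surjective on a dense set, and in particular at some point with $\Sigma=\Sigma_0\succ0$.

Hence an open set of matrices $F$ admits solutions $\Sigma$ close to $\Sigma_0$. For all $\hat A$ near $I$, these solutions satisfy (8). Extended by zeros, they are nonzero certificates for an open set of networks.

**2) ⇒ 1).** We find a node of $J$, depending only on $J$, on which every certificate supported on $J$ vanishes for generic parameters. Induction on $|J|$ then shows that all certificates are zero.

Among the minimizers of $g_J$, choose $\sigma$ with the largest sum. By 2), $\sigma\ne0$. Put $\rho=k-\sigma$. By (9) and (10), $\dim\mathcal N'(F)\le q(\rho)$ for generic $F$.

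Call $j$ *partial* if $0<\sigma_j<k_j$. If $j\leftrightarrow l$, then $g_J$ is affine in the direction $e_j+e_l$. Were both nodes partial, $\sigma+e_j+e_l$ would also be a minimizer. So every two-way neighbour $l$ of a partial node has $\rho_l\in\{0,k_l\}$.

For partial $j$, let $O_j$ consist of the nodes $l$ with $j\to l$, except those with both $j\leftrightarrow l$ and $\rho_l=0$. Put $c_j=\sum_{l\in O_j}k_l$. Then

$$0<g_J(\sigma+e_j)-g_J(\sigma)=\sigma_j+1+c_j-p_j,\qquad 0\ge g_J(\sigma)-g_J(\sigma-e_j)=\sigma_j+c_j-p_j.$$

Therefore

$$p_j=c_j+\sigma_j.\tag{11}$$

By (11), there is a subspace $U_j\subseteq\mathbb R^{p_j}$ of dimension $\sigma_j$ with $F_{lj}U_j=0$ for all $l\in O_j$. Choose $W_j\subseteq L_j$ of dimension $\rho_j$ orthogonal to $F_{jj}U_j$. At nodes that are not partial, take $W_j=\{0\}$ or $W_j=L_j$ according to $\rho_j$.

On $\mathcal D(W)$, the condition $F_j^\top\Sigma\Pi_j=0$ consists of $p_j\rho_j$ scalar equations. At a partial node, the $\sigma_j\rho_j$ equations belonging to $U_j$ hold automatically. At the other nodes, $\sigma_j\rho_j=0$. Hence

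$$\dim(\mathcal N'(F)\cap\mathcal D(W))\ge\delta(\rho)-\sum_j\rho_j(p_j-\sigma_j)=q(\rho).$$

This matches the upper bound, so $\mathcal N'(F)\subseteq\mathcal D(W)$ for generic $F$.

Now let $\Sigma$ be a certificate supported on $J$. Erasing its blocks between distinct non-adjacent nodes gives an element of $\mathcal N'(F)$. There are two cases.

- If some $\rho_j=0$, then $\Sigma_{jj}=0$, so $\Sigma$ vanishes on node $j$.
- Otherwise some node $j$ is partial, and (11) gives $p_j>c_j=\dim V_j-k_j$. Generically, $\mathcal M=\operatorname{range}F_j$ then satisfies $\dim\mathcal M+k_j>\dim V_j$. By (8) and Lemma 4 applied to $\hat A$, the matrix $\Sigma$ vanishes on node $j$.

**Complexity.** Start with $J=\{j:k_j\ge1\}$ and compute $\sigma$ as above. If $\sigma=0$, statement 2) fails. Otherwise delete the node just identified and repeat. If $J$ becomes empty, statement 1) holds.

To compute $\sigma$, write $\sigma_j=\sum_{a=1}^{k_j}z_{ja}$ with binary $z_{ja}$, and replace $\sigma_j(\sigma_j+1)/2$ by $\sum_aa\,z_{ja}$. For fixed $\sigma_j$, the minimum of the second expression equals the first. Since $g_J$ takes integer values, subtracting $\sum_j\sigma_j/(n+1)$ selects a minimizer with the largest sum. We are left with a quadratic function of at most $n$ binary variables whose quadratic coefficients are nonpositive. Such a function is minimized by one minimum cut computation [21]. ∎
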